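# The sample complexity of quasi-optimal approximation by tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many point evaluations are needed to approximate an arbitrary square integrable function quasi-optimally by tensor networks in $\mathcal V^{\otimes M}$, where $\dim\mathcal V=d$. These model classes have the same variation function as their ambient space, and the answer has therefore been expected to be $d^M$. We show that, up to factors $e^{o(M)}$, it is $D+e^{CM}$. Here $D$ is the number of parameters and $C$ is the Shannon capacity of a channel defined by $\mathcal V$. For polynomial spaces this holds for tree networks of every rank. We have $e^C<d$ unless the problem is one of tensor completion. For subexponential ranks, weighted least squares attains the bound, with exponentially fewer samples than the restricted isometry property requires. For exponential ranks, a new adaptive algorithm attains it, and adaptivity can be necessary. We also determine the exact exponential growth of the best quasi-optimality constant below the threshold.

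**AMS subject classifications.** 15A69 · 41A63 · 62J02 · 65Y20 · 94A17

## 1 Introduction

This paper concerns the approximation of a function of many variables from noiseless point evaluations. The benchmark is the best approximation error in a prescribed model class, and the question is how many evaluations are needed to reach it up to a constant factor. For a linear space the answer is essentially its dimension [6]. For nonlinear classes, the available bounds [1, 8] rest on a *restricted isometry property* (RIP). They grow with the *variation function* of the class, a generalized inverse Christoffel function.

Trunschke [23, 24] proved that every class of tensor networks has the same variation function as its ambient tensor space. He took this to confirm the conjecture that the two worst-case sample complexities have the same order of magnitude. The variation function, however, enters only upper bounds. We determine the sample complexity itself, over all algorithms and without any assumption on the sought function. The conjecture turns out to hold for tensor completion and to fail by an exponential factor for every other univariate space.

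**Setting.** Let $(Y,\rho)$ be a probability space and let $\mathcal V$ be the real span of $d\ge2$ orthonormal functions $b_1,\dots,b_d$ without a common zero. Its variation function is
$$\mathfrak K(y):=\sup_{v\in\mathcal V,\ \|v\|=1}v(y)^2=\sum_{j=1}^d b_j(y)^2>0 .$$
A *model class with $D$ parameters* is a set $\mathcal M=\operatorname{cl}\Phi(\mathbb R^D)$ that contains all rank-one tensors, where $\Phi:\mathbb R^D\to\mathcal V^{\otimes M}$ is a polynomial map of degree at most $D$.

**Example 1.1.** Tensor networks of any architecture and any ranks are model classes, with $D$ the total number of entries of the component tensors. Consider a tree network with at most $2M$ nodes and attainable ranks. At a tensor of full rank, varying a single component is an injective linear map. Hence $\dim\mathcal M\le D\le2M\dim\mathcal M$.

An *algorithm* evaluates $u:Y^M\to\mathbb R$ at no more than $n$ points, which may be chosen randomly and adaptively, and returns some $\hat u\in L^2(\rho^{\otimes M})$. Algorithms are measurable, and only evaluations are counted. Let $u_{\mathcal M}$ be a best approximation of $u$ in $\mathcal M$. For $\gamma\geq1$, an algorithm is *$\gamma$-quasi-optimal* if
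$$\mathbb P\big[\|u-\hat u\|\le\gamma\|u-u_{\mathcal M}\|\big]\ge\tfrac23\qquad\text{for every square integrable }u .$$
The *sample complexity* $n(\mathcal M,\gamma)$ is the least $n$ for which such an algorithm exists. The basic example is *weighted least squares*. It draws $y^1,\dots,y^n$ independently from a density $w^{-1}$ and returns
$$u_{\mathcal M,y}\in\operatorname*{arg\,min}_{v\in\mathcal M}\|u-v\|_y,\qquad\|v\|_y^2:=\frac1n\sum_{i=1}^nw(y^i)v(y^i)^2 .$$

The results are expressed through the *capacity*
$$C:=\min_q\ \sup_{v\in\mathcal V,\ \|v\|=1}\int v^2\log\frac{v^2}{q}\,\mathrm d\rho, \tag{1}$$
where $q$ ranges over probability densities. We denote the minimizer by $q_1$. If the integral is replaced by the essential supremum of $\log(v^2/q)$, the minimum becomes $\log d$ and is attained at $\mathfrak K/d$. This is the quantity that the variation function measures.

**Theorem 1.2.** *Fix $\mathcal V$ and $\gamma>1$. For every $M$ let $\mathcal M\subseteq\mathcal V^{\otimes M}$ be a model class with $D=D(M)$ parameters. Assume that every nonzero $v\in\mathcal V$ is nonzero almost everywhere, or that $\log D=o(M)$. Then*
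$$e^{-o(M)}\big(\dim\mathcal M+e^{CM}\big)\ \le\ n(\mathcal M,\gamma)\ \le\ e^{o(M)}\big(D+e^{CM}\big).$$

For Legendre or Hermite tensor trains of any rank $r\le d^{\lfloor M/2\rfloor}$, the sample complexity is thus $r^2+e^{CM}$ up to subexponential factors. The curse of dimensionality is paid once, rather than once per parameter. The following values are derived in Appendix A, where $\psi$ is the digamma function.

| Space $\mathcal V$ of dimension $d$ | Base $e^C$ |
|---|---|
| All functions on $d$ points (tensor completion) | $d$ |
| Affine functions on $[-1,1]$, uniform measure ($d=2$) | between $1.65$ and $1.80$ |
| Trigonometric polynomials of degree at most $(d-1)/2$ | between $0.42\,d$ and $(6d+1)/7$ |
| Linear forms on $\mathbb R^d$, Gaussian measure | $d\,e^{\psi(3/2)-\psi(d/2+1)}<2.08$ |

For subexponential $D$, least squares already attains the optimal exponent.

**Theorem 1.3.** *Let $M\ge2$ and let $\mathcal M$ be a model class with $D$ parameters. Define*
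$$q:=\Big(1-\frac1M\Big)q_1+\frac{\mathfrak K}{dM},\qquad\kappa:=e^{CM+3\sqrt M\log(dM)} .$$
*There is an absolute constant $c$ such that least squares with $w^{-1}=q^{\otimes M}$ is $12$-quasi-optimal whenever $n\ge c\,\kappa D\log(\kappa D)$. Conversely, for every $\gamma\ge1$,*
$$n(\mathcal M,\gamma)\ge\tfrac16\,e^{CM-4\gamma\sqrt M\log(d+4)} .$$

Below the threshold, the loss of accuracy is given by the sphere packing exponent $E$, which is defined in Section 2 together with a constant $C_0\in[0,C]$. We have $E(R)>0$ exactly when $R<C$. For Legendre, Hermite and trigonometric polynomials, $C_0=0$.

**Theorem 1.4.** *Let $\log D=o(M)$ and $R>0$. Let $\gamma_M$ be the infimum of all $\gamma\ge1$ with $n(\mathcal M,\gamma)\le e^{RM}$. If $R>C_0$, then*
$$\gamma_M=e^{\frac12E(R)M+o(M)},$$
*and weighted least squares attains this rate. If $R<C_0$, then $\gamma_M=\infty$ for large $M$.*

**Structure.** Section 2 collects the properties of the capacity. Section 3 relaxes the variation function and proves the bounds for least squares. Section 4 contains the lower bounds. Section 5 constructs the adaptive algorithm and completes the proof of Theorem 1.2. Related work is discussed in Section 6.

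**Notation.** Integrals and densities refer to $\rho$ and its powers. Asymptotic notation refers to $M\to\infty$ with $\mathcal V$ fixed. We write $\mathcal P_L$ for the convex hull of the densities $a^2$, where $a\in\mathcal V^{\otimes L}$ and $\|a\|=1$. Every $p\in\mathcal P_L$ satisfies $p\le\mathfrak K^{\otimes L}$.

## 2 The capacity of a linear space

For densities $p,q$ and $0<\alpha<1$, define
$$\mathrm{KL}_1(p|q):=\int p\log\frac pq,\qquad\mathrm{KL}_\alpha(p|q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
Set $C_\alpha:=\inf_q\sup_v\mathrm{KL}_\alpha(v^2|q)$, where $v$ ranges over the unit sphere of $\mathcal V$. Thus $C_1=C$. For a probability measure $\nu$ on this sphere, called a *prior*, set
$$I_1(\nu):=\mathbb E_\nu\mathrm{KL}_1(v^2|\mathbb E_\nu v^2),\qquad I_\alpha(\nu):=\frac\alpha{\alpha-1}\log\int\big(\mathbb E_\nu|v|^{2\alpha}\big)^{1/\alpha}.$$
The choice $q=\mathfrak K/d$ shows that $C_\alpha\le\log d<\infty$, so the following minimax theorem applies. Its case $\alpha=1$ is due to Kemperman.

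**Theorem 2.1** (Theorem 1 and Lemma 15 in [19]). *For $0<\alpha\le1$, the infimum defining $C_\alpha$ is attained at a unique density $q_\alpha$. Moreover, $C_\alpha=\sup_\nu I_\alpha(\nu)$, where $\nu$ ranges over finitely supported priors. The map $\alpha\mapsto C_\alpha$ is nondecreasing and continuous on $(0,1]$.*

We define
$$C_0:=\lim_{\alpha\downarrow0}C_\alpha,\qquad E(R):=\sup_{0<\alpha<1}\frac{1-\alpha}\alpha(C_\alpha-R).$$
The function $E$ is nonnegative and convex. It is infinite for $R<C_0$. For $R>C_0$ it is finite and hence continuous. It is positive exactly when $R<C$. If nonzero elements of $\mathcal V$ are nonzero almost everywhere, then $\int\min\{v^2,1\}^\alpha\to1$ uniformly on the unit sphere as $\alpha\downarrow0$, by Dini's theorem. In this case $q=1$ shows that $C_0=0$.

**Proposition 2.2.** *It holds that $e/2\le e^C\le d$. Equality holds on the right if and only if $\mathcal V$ has a basis whose supports are disjoint up to null sets.* (Proof in Appendix A.)

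The tensor product structure enters through the following lemma.

**Lemma 2.3.** *Every $p\in\mathcal P_{L+L'}$ factors as $p(y,z)=p'(y)\,p''_y(z)$ with $p'\in\mathcal P_L$ and $p''_y\in\mathcal P_{L'}$.*

*Proof.* Write $p=\sum_ia_i^2$ with $\sum_i\|a_i\|^2=1$. Expand $a_i(y,z)=\sum_ja_{ij}(y)e_j(z)$ in an orthonormal basis $(e_j)$ of $\mathcal V^{\otimes L'}$. The marginal $p'=\sum_{i,j}a_{ij}^2$ lies in $\mathcal P_L$. Since $a_i(y,\cdot)\in\mathcal V^{\otimes L'}$, the density $p(y,\cdot)/p'(y)$ lies in $\mathcal P_{L'}$. If $p'(y)=0$, then $p(y,\cdot)=0$ and $p_y''$ is arbitrary. ∎

In particular, an upper or lower bound $A$ for $\int p^\alpha q^{1-\alpha}$ on $\mathcal P_1$ yields the corresponding bound $A^L$ for $\int p^\alpha(q^{\otimes L})^{1-\alpha}$ on $\mathcal P_L$.

## 3 Convergence bounds

The variation function dominates all of the mass of every normalized $a^2$. We only ask for a part of it to be dominated.

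**Definition 3.1.** Let $\varepsilon>0$. An integrable function $g:Y^L\to(0,\infty)$ is an *$\varepsilon$-envelope* if $\int\min\{a^2,g\}\ge\varepsilon$ for all unit vectors $a\in\mathcal V^{\otimes L}$. Its *cost* is $\varepsilon^{-1}\int g$.

By concavity, the inequality extends from $a^2$ to all of $\mathcal P_L$. The variation function $\mathfrak K^{\otimes L}$ is a $1$-envelope of cost $d^L$.

**Lemma 3.2.** *The tensor product of an $\varepsilon'$-envelope and an $\varepsilon''$-envelope is an $\varepsilon'\varepsilon''$-envelope.*

*Proof.* Apply Lemma 2.3 and integrate $\min\{p'p'',g'g''\}\ge\min\{p',g'\}\min\{p'',g''\}$. ∎

**Theorem 3.3.** *Let $g$ be an $\varepsilon$-envelope on $Y^M$ of cost $\kappa$, and let $w^{-1}=g/\int g$. If $n\ge c\,\kappa D\log(2\kappa D)$ for a suitable absolute constant $c$, then with probability at least $0.74$,*
$$\|u-u_{\mathcal M,y}\|\le(1+8\varepsilon^{-1/2})\|u-u_{\mathcal M}\| .$$

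The proof uses a standard uniform deviation bound.

**Lemma 3.4.** *Let $F(x,\theta)$ be measurable in $x$ and a polynomial of degree at most $k$ in $\theta\in\mathbb R^k$. Put $B_\theta:=\{x:F(x,\theta)>0\}$. Let $\mu_n$ be the empirical measure of $n\ge k$ independent samples from $\mu$, and let $\eta>0$. With probability at least $1-4(16en)^ke^{-n\eta/4}$,*
$$\mu_n(B_\theta)\ge\mu(B_\theta)-\sqrt{\eta\,\mu(B_\theta)}\qquad\text{for all }\theta\in\mathbb Q^k .$$

*Proof.* The relative deviation inequality of Vapnik and Chervonenkis [3, Section 5.1] bounds the failure probability by $4Se^{-n\eta/4}$. Here $S$ is the largest number of subsets that the $B_\theta$ cut out of $2n$ points. Warren's bound on sign patterns [10, Corollary 2.1] gives $S\le(16en)^k$. ∎

*Proof of Theorem 3.3.* Let $\mu$ be the sampling measure. Apply Lemma 3.4 with $k=2D+1$ and $\eta=1/(2\kappa)$ to the sets $B=\{a^2>tg\}$, where $a=\Phi(\theta)-\Phi(\theta')$. With probability at least $0.99$,
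$$\mu_n(B)\ge\tfrac12\mu(B)-\tfrac1{4\kappa}$$
for all rational $\theta,\theta',t$, and hence for all real $t$ by monotone convergence. Integration over $t\in(0,\|a\|^2)$ gives
$$\int\frac{a^2}g\,\mathrm d\mu_n\ge\frac12\int\min\Big\{\frac{a^2}g,\|a\|^2\Big\}\mathrm d\mu-\frac{\|a\|^2}{4\kappa}\ge\frac{\|a\|^2}{4\kappa}.$$
Multiplying by $\int g$ and using continuity, we obtain
$$\|a\|_y^2\ge\tfrac\varepsilon4\|a\|^2\qquad\text{for all }a\in\mathcal M-\mathcal M .$$
In particular, $u_{\mathcal M,y}$ exists. Minimality gives $\|u_{\mathcal M}-u_{\mathcal M,y}\|_y\le2\|u-u_{\mathcal M}\|_y$. By Markov's inequality, $\|u-u_{\mathcal M}\|_y\le2\|u-u_{\mathcal M}\|$ with probability at least $3/4$. The triangle inequality completes the proof. ∎

It remains to construct cheap envelopes.

**Proposition 3.5.** *Let $q$ be a density with $\mathfrak K\le e^Bq$, where $B\ge1$. Assume $\mathrm{KL}_1(v^2|q)\le C'$ for all unit vectors $v\in\mathcal V$. For $t>0$ put $\Lambda:=\exp(LC'+(t+2)B\sqrt L)$. Then*
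$$\int p\,\mathbf 1\{p>\Lambda q^{\otimes L}\}\le e^{-t}\qquad\text{for all }p\in\mathcal P_L .$$
*In particular, $\Lambda q^{\otimes L}$ is a $(1-e^{-t})$-envelope.*

*Proof.* Let $p\in\mathcal P_1$ and $X:=\log(p/q)\le B$. Convexity gives $\int pX\le C'$. Since $x\log^2x\le1$ on $[0,1]$, we also have $\int pX^2\le B^2+1\le2B^2$. Put $\theta:=1/(B\sqrt L)$. The inequality $e^x\le1+x+x^2$ for $x\le1$ yields
$$\int p^{1+\theta}q^{-\theta}\le\exp(\theta C'+2\theta^2B^2).$$
By Lemma 2.3, every $p\in\mathcal P_L$ satisfies $\int p\,(p/q^{\otimes L})^\theta\le\exp(\theta LC'+2)$. Now apply Markov's inequality. ∎

**Proposition 3.6.** *Let $R>C_0$ and $\delta>0$. For large $M$ there is an $\varepsilon$-envelope on $Y^M$ with $\varepsilon\ge e^{-M(E(R)+\delta)}$ and cost at most $e^{M(R+\delta)}$.* (Proof in Appendix B.)

*Proof of the upper bounds in Theorems 1.3 and 1.4.* The density $q$ of Theorem 1.3 satisfies the hypotheses of Proposition 3.5 with $B=\log(dM)$ and $C'=C+2/M$. Take $L=M$ and $t=1$. Theorem 3.3 gives the constant $1+8(1-e^{-1})^{-1/2}<12$.

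For Theorem 1.4, apply Proposition 3.6 at a rate $R'\in(C_0,R)$ with $\delta<R-R'$. For large $M$, Theorem 3.3 applies with $n=\lfloor e^{RM}\rfloor$ and gives $\gamma_M\le1+8e^{M(E(R')+\delta)/2}$. Let $\delta\to0$ and $R'\to R$. ∎

**Remark 3.7.** The RIP does require about $d^M$ samples. Suppose that
$$(1-\delta)\|a\|^2\le\sum_{i=1}^nw_ia(y^i)^2\le(1+\delta)\|a\|^2$$
for all rank-one tensors $a$, with $w_i\ge0$. Summing the lower bound over the product basis gives $\sum_iw_i\mathfrak K^{\otimes M}(y^i)\ge(1-\delta)d^M$. The reproducing kernel at $y^i$ has rank one, so the upper bound shows that each summand is at most $1+\delta$. Hence $n\ge\frac{1-\delta}{1+\delta}d^M$.

## 4 Lower bounds

We hide a random rank-one tensor by setting it to zero wherever it is not unusually large. Fix $\alpha\in(0,1]$, $N>0$ and a finitely supported prior $\nu$. Let $v=v_1\otimes\dots\otimes v_M$ have independent factors with law $\nu$, and define
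$$S_v:=\big\{y:|v(y)|^{2\alpha}>N\,\mathbb E|v(y)|^{2\alpha}\big\},\qquad\varepsilon_v:=\|v-v\mathbf 1_{S_v}\|^2 .$$
By Markov's inequality,
$$\mathbb P[y\in S_v]\le1/N\qquad\text{for every }y\in Y^M. \tag{2}$$

**Lemma 4.1.**

1. *If $\alpha<1$, then $\mathbb E\varepsilon_v\le\exp\big(\frac{1-\alpha}\alpha(\log N-MI_\alpha(\nu))\big)$.*
2. *If $\alpha=1$ and $s:=MI_1(\nu)-\log N>0$, then $\mathbb E\varepsilon_v\le M\log^2(d+4)/s^2$.*
3. *If $N\ge6\,n(\mathcal M,\gamma)$, then $(1+\gamma^2)\,\mathbb E\varepsilon_v\ge\frac16$.*

*Proof.* 1. Outside $S_v$ we have $v^2\le|v|^{2\alpha}(N\mathbb E|v|^{2\alpha})^{(1-\alpha)/\alpha}$. Therefore $\mathbb E\varepsilon_v\le N^{(1-\alpha)/\alpha}\int(\mathbb E|v|^{2\alpha})^{1/\alpha}$, and the integral factors over the modes.

2\. Given $v$, draw $y$ from the density $v^2$. The variables $X_j:=\log\big(v_j^2/\mathbb E_\nu v^2\big)(y_j)$ are independent with mean $I_1(\nu)$, and $\mathbb E\varepsilon_v=\mathbb P[\sum_jX_j\le\log N]$. Clearly $\mathbb Ee^{-X_j}\le1$.

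Identify $\mathcal V$ with $\mathbb R^d$ and let $\Sigma^+$ be the pseudoinverse of $\Sigma:=\mathbb E\,v_jv_j^\top$. The Cauchy–Schwarz inequality gives $e^{X_j}\le v_j^\top\Sigma^+v_j$, so $\mathbb Ee^{X_j}\le d$. Since $\log^2$ is concave on $[e,\infty)$,
$$\mathbb EX_j^2\le\mathbb E\log^2(e+e^{|X_j|})\le\log^2(d+4).$$
Chebyshev's inequality proves the claim.

3\. Run a $\gamma$-quasi-optimal algorithm with at most $N/6$ evaluations on the zero function, independently of $v$. It returns zero with probability at least $2/3$. By (2), it queries a point of $S_v$ with probability at most $1/6$. If it does not, it behaves identically on $u=v\mathbf 1_{S_v}$. For this function, $\|u\|^2=1-\varepsilon_v$ and $\|u-u_{\mathcal M}\|^2\le\varepsilon_v$. The output zero is therefore a failure whenever $\varepsilon_v<1/(1+\gamma^2)$. Averaging the failure probability over $v$ gives
$$\tfrac13\ge\tfrac23-\tfrac16-(1+\gamma^2)\,\mathbb E\varepsilon_v .\qquad∎$$

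*Proof of the lower bounds in Theorems 1.2–1.4.* Let $n\ge n(\mathcal M,\gamma)$ and $N=6n$. Parts 2 and 3 give
$$MI_1(\nu)-\log(6n)\le4\gamma\sqrt M\log(d+4).$$
Taking the supremum over $\nu$ proves the bound of Theorem 1.3. Parts 1 and 3, optimized over $\nu$ and $\alpha$, give
$$6(1+\gamma^2)\ge\exp\big(M\,E(M^{-1}\log(6n))\big).$$
This completes the proof of Theorem 1.4.

For Theorem 1.2 it remains to show that $n(\mathcal M,\gamma)\ge\dim\mathcal M$. We claim that a deterministic algorithm with $n$ evaluations recovers exactly only a null subset of any analytic submanifold of $\mathcal V^{\otimes M}$ of dimension greater than $n$. This is clear for $n=0$. For $n>0$, consider the first evaluation on a connected component. If it is constant, it can be omitted and induction applies. Otherwise its critical set is null, and the claim follows from the coarea formula and induction on its regular level sets.

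The semialgebraic set $\mathcal M$ contains an analytic submanifold of dimension $\dim\mathcal M$. A quasi-optimal algorithm recovers each of its points exactly with probability at least $2/3$. By Fubini's theorem, this is impossible if $n<\dim\mathcal M$. ∎

**Remark 4.2.** Let $\mathfrak K/q$ be bounded and $\log D=o(M)$. For independent samples from $q^{\otimes M}$, the threshold rate is $C(q):=\max_v\mathrm{KL}_1(v^2|q)$. Sufficiency follows from Proposition 3.5. For necessity, restrict $v^{\otimes M}$, for a maximizer $v$, to the set $\{(v^{\otimes M})^2>6nq^{\otimes M}\}$. Then apply the law of large numbers and the argument of part 3.

By uniqueness of $q_1$, every other such density is exponentially worse. This can happen for $\mathfrak K/d$. If $\mathcal V$ consists of the functions that are constant on $[-1,0)$ and affine on $[0,1]$, then $C(\mathfrak K/3)=\log3>C$.

For exponential ranks, Theorem 1.2 cannot be reached with points chosen in advance.

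**Proposition 4.3.** *Let $M=2k$ and let $\mathcal M$ be the class of tensor trains of rank at most $d^{\lfloor k/2\rfloor}$, so that $D\le Md^{k+1}$. For fixed $\gamma$, every nonadaptive $\gamma$-quasi-optimal algorithm needs $n\ge d^ke^{Ck-O(\sqrt M)}$. If $C<\log d$, this is exponentially larger than $D+e^{CM}$.*

*Proof.* Construct $v$ and $S_v$ on the last $k$ modes, with $\alpha=1$ and $I_1(\nu)\ge C-1/M$. By part 2 of Lemma 4.1, we can choose $N=e^{Ck-O(\sqrt M)}$ such that $\varepsilon_v<1/(1+16\gamma^2)$ with probability at least $0.9$. Let $a$ be an independent standard Gaussian vector in $\mathcal V^{\otimes k}$, and put $u:=a\otimes v\mathbf 1_{S_v}$. Note that $a\otimes v\in\mathcal M$.

Suppose $n\le d^kN/20$. By (2), with probability at least $0.9$ no more than $d^k/2$ sample points lie in $Y^k\times S_v$. A Gaussian component of $a$ of dimension at least $d^k/2$ is then unobserved. With conditional probability $1-o(1)$, we therefore have
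$$\|u-\hat u\|^2\ge\tfrac14d^k(1-\varepsilon_v)\qquad\text{and}\qquad\|u-u_{\mathcal M}\|^2\le4d^k\varepsilon_v .$$
The algorithm thus fails with probability at least $0.8-o(1)$. The last assertion follows from $0<C<\log d$. ∎

## 5 An adaptive algorithm

The bound of Theorem 1.3 is essentially the product $De^{CM}$. To turn it into a sum, we first spend about $e^{CM}$ evaluations on random *seeds*. Alternating sweeps through blocks of variables then produce as many informative points as we need, each at subexponential cost.

Throughout this section $M$ is large. We may assume $D\le d^M$, since otherwise Lemma 3.4 can be applied to a linear parametrization of $\mathcal V^{\otimes M}$ instead.

**Theorem 5.1.** *There is an algorithm that evaluates a square integrable function $h$ at most*
$$e^{O(M^{2/3}\log^2M)}\big(D+e^{CM}\big)$$
*times and returns a function $\ell:\mathcal V^{\otimes M}\to\mathbb R$, which is a median of linear functionals. With probability $1-O(M^{-2})$,*
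$$|\ell(a)-\langle h,a\rangle|\le\tfrac{10}M\|h\|\|a\|\qquad\text{for all }a\in\mathcal M-\mathcal M .$$

The proof occupies the next three subsections.

### 5.1 Discretization

Let $L:=\lceil M^{2/3}\rceil$. Split the modes into $k:=\lceil M/L\rceil$ blocks of sizes $L_j\le L$. Let $q$ be the density of Theorem 1.3 and put
$$m:=(dM)^{2L}M^{18},\qquad\lambda_j:=M^5\exp\Big(L_j\big(C+\tfrac2M\big)+(5\log M+2)\sqrt{L_j}\log(dM)\Big).$$
Then
$$\lambda:=\prod_{j=1}^k\lambda_j=e^{CM+O(M^{2/3}\log^2M)}. \tag{3}$$

For each block $j$, draw $m$ independent points from $q^{\otimes L_j}$. Their product is a grid indexed by $\Omega:=\{1,\dots,m\}^k$, which we equip with the uniform probability measure. For a function $f$ on $Y^M$, let $\bar f$ be the restriction of $f/\sqrt{q^{\otimes M}}$ to this grid. A *$j$-fibre* consists of the $m$ points of $\Omega$ that agree outside coordinate $j$. The algorithm evaluates $h$ only at those grid points that it visits.

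**Lemma 5.2.** *With probability $1-O(M^{-2})$, the following statements hold for all $a\in\mathcal V^{\otimes M}$.*

1. *$\|\bar h\|_\Omega\le M\|h\|$ and $\|\bar a\|_\Omega^2\le2\|a\|^2$.*
2. *$|\langle\bar h,\bar a\rangle_\Omega-\langle h,a\rangle|\le M^{-1}\|h\|\|a\|$.*
3. *If, for some $j$, the set $H\subseteq\Omega$ has at most $m/\lambda_j$ points in every $j$-fibre, then $\|\bar a\mathbf 1_H\|_\Omega^2\le4M^{-5}\|\bar a\|_\Omega^2$.*

(Proof in Appendix C.) From now on we fix a grid with these properties.

### 5.2 Sweeps

Let $\Omega^+:=\{\bar h\ne0\}$. For $x\in\Omega^+$ with $j$-fibre $F$, define
$$G_j(x):=\frac{\bar h(x)^2}{\sum_{x'\in F}\bar h(x')^2}.$$
We call $x$ *$j$-heavy* if $G_j(x)>\lambda_j/m$. Every $j$-fibre contains at most $m/\lambda_j$ such points. We use two random procedures, each costing at most $km$ evaluations.

- A *forward sweep* starts at $x^0\in\Omega^+$. For $j=1,\dots,k$, it aborts if $x^{j-1}$ is $j$-heavy. Otherwise it draws $x^j$ from the $j$-fibre of $x^{j-1}$ according to $G_j$.
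- A *backward sweep* starts at $x^k\in\Omega^+$. For $j=k,\dots,1$, it draws $x^{j-1}$ from the $j$-fibre of $x^j$ according to $G_j$, and aborts if $x^{j-1}$ is $j$-heavy.

Let $P(z,x)$ be the probability that a forward sweep from $z$ ends at $x$ without aborting. Define $P^*(x,z)$ likewise for backward sweeps, and extend both by zero outside $\Omega^+\times\Omega^+$. The endpoints determine the path $x^j=(x_1,\dots,x_j,z_{j+1},\dots,z_k)$, and both sweeps abort on the same paths. On every other path in $\Omega^+$, we have $P(z,x)=\prod_jG_j(x^j)$ and $P^*(x,z)=\prod_jG_j(x^{j-1})$. Consequently,
$$\bar h(z)^2P(z,x)=\bar h(x)^2P^*(x,z)\qquad\text{and}\qquad|\Omega|\,P^*(x,z)\le\lambda. \tag{4}$$

Let $s(x):=\sum_zP^*(x,z)$ be the probability that a backward sweep survives. Since $h$ is arbitrary, $s$ may be tiny on much of $\Omega^+$. The next lemma shows that this part of $h$ is nearly orthogonal to the whole tensor space.

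**Lemma 5.3.** *Let $T:=M^{5k+1}$ and $\chi:=1-(1-s)^T$. Then*
$$|\langle(1-\chi)\bar h,\bar a\rangle_\Omega|\le4M^{-2}\|\bar h\|_\Omega\|\bar a\|_\Omega\qquad\text{for all }a\in\mathcal V^{\otimes M}.$$

*Proof.* Let $H$ be the set of points that are $j$-heavy for some $j$. Part 3 of Lemma 5.2 and $k\le M$ give $\|\bar a\mathbf 1_H\|_\Omega\le2M^{-2}\|\bar a\|_\Omega$. Put $U:=\{x\in\Omega^+:s(x)<M^{-5k}\}$ and $\pi(A):=\|\bar h\mathbf 1_A\|_\Omega^2$.

Start with $U':=U\setminus H$. As long as some fibre $F$ satisfies $0<\pi(U'\cap F)<M^{-5}\pi(F)$, remove $F$ from $U'$. Each fibre is removed at most once, so the total mass removed is at most $kM^{-5}\pi(\Omega)$.

Suppose that a point $x$ remains. Each step of a backward sweep from $x$ stays in the remaining set with conditional probability at least $M^{-5}$, and this set contains no heavy point. Hence $s(x)\ge M^{-5k}$, which contradicts $x\in U$. So nothing remains, and $\|\bar h\mathbf 1_{U\setminus H}\|_\Omega\le M^{-2}\|\bar h\|_\Omega$.

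On $\Omega^+\setminus U$ we have $1-\chi\le e^{-M}\le M^{-2}$. Now apply the Cauchy–Schwarz inequality separately on $H$, on $U\setminus H$ and on the rest of $\Omega$. ∎

### 5.3 Estimating inner products

> **Algorithm 1** (inner products from seeds and sweeps)
>
> 1. Draw $N:=\lceil\lambda T^2M^7\rceil$ independent uniform seeds $z^i\in\Omega$. Compute $Z:=\frac1N\sum_i\bar h(z^i)^2$. If $Z=0$, all functionals below are zero.
> 2. Generate independent linear functionals $\xi$ as follows. Choose a seed with probability proportional to $\bar h(z^i)^2$ and run a forward sweep. If it aborts, set $\xi:=0$. If it ends at $x$, run backward sweeps from $x$ until one survives or $T$ have been run. With $\Gamma$ the number of these runs, set $\xi(a):=Z\,\Gamma\,\bar a(x)/\bar h(x)$.
> 3. Form $n'$ averages of $40M^6T^2$ functionals each, where $n'$ is odd and of order $D\log(DM)$. Return their pointwise median $\ell$.

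*Proof of Theorem 5.1.* If $\|h\|=0$, then $\ell=0$ almost surely. Assume $\|h\|>0$ and define
$$\hat s(x):=\frac{|\Omega|}N\sum_{i=1}^NP^*(x,z^i).$$
By (4), this is an average of independent variables with values in $[0,\lambda]$ and mean $s(x)\le1$. Bernstein's inequality bounds the probability of $|\hat s(x)-s(x)|>1/(M^2T)$ by $2e^{-M^3/3}$. We have $\log|\Omega|=O(M\log M)$ and $\mathbb EZ=\|\bar h\|_\Omega^2\le M^2\|h\|^2$. Hence, with probability $1-O(M^{-2})$,
$$\max_{x\in\Omega}|\hat s(x)-s(x)|\le\frac1{M^2T}\qquad\text{and}\qquad Z\le M^4\|h\|^2. \tag{5}$$

Fix seeds that satisfy (5). If $Z>0$, the forward sweep in step 2 ends at $x$ with probability
$$\sum_{i=1}^N\frac{\bar h(z^i)^2}{NZ}P(z^i,x)=\frac{\bar h(x)^2\,\hat s(x)}{Z\,|\Omega|},$$
by (4). Given $x$, the mean of $\Gamma$ is $\omega(x):=\sum_{i=0}^{T-1}(1-s(x))^i$. It satisfies $\omega\le T$ and $\omega s=\chi$. Therefore
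$$\mathbb E\xi(a)=\langle\omega\hat s\bar h,\bar a\rangle_\Omega,\qquad\mathbb E\xi(a)^2\le2ZT^2\|\bar a\|_\Omega^2\le4M^4T^2\|h\|^2\|a\|^2 .$$
Both formulas also hold if $Z=0$, because then $\hat s=0$. By (5), $|\omega\hat s-\chi|\le M^{-2}$. Lemmas 5.2 and 5.3 thus give
$$|\mathbb E\xi(a)-\langle h,a\rangle|\le5M^{-2}\|\bar h\|_\Omega\|\bar a\|_\Omega+M^{-1}\|h\|\|a\|\le9M^{-1}\|h\|\|a\|. \tag{6}$$

For fixed $a\ne0$, Chebyshev's inequality shows that an average $\bar\xi$ from step 3 satisfies
$$M^{-2}\|h\|^2\|a\|^2-\big(\bar\xi(a)-\mathbb E\xi(a)\big)^2>0 \tag{7}$$
with probability at least $0.9$. For $a=\Phi(\theta)-\Phi(\theta')$, the left side is a polynomial of degree at most $2D$ in $2D$ variables. Apply Lemma 3.4 with $\eta=1/100$ and with $n'$ a sufficiently large multiple of $D\log(DM)$. With probability at least $1-M^{-2}$, for every nonzero $a$ with rational parameters, at least $0.8n'$ of the averages satisfy (7). Their median then does too. Together with (6) and continuity, this proves the error bound.

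The algorithm uses at most $N+40M^6T^2n'(T+1)km$ evaluations. The bound on the cost follows from (3), $\log(Tm)=O(M^{2/3}\log M)$ and $n'=O(DM)$. ∎

### 5.4 Iterative refinement

*Proof of the upper bound in Theorem 1.2.* We first compute an initial guess $f_0\in\mathcal M$ such that, with probability at least $0.74$,
$$\|u-f_0\|\le e^{O(M)}\|u-u_{\mathcal M}\|. \tag{8}$$
If $\log D=o(M)$, the proof of Theorem 1.3 provides it with $e^{CM+o(M)}$ evaluations.

Under the other hypothesis, fix $\delta>0$. By Dini's theorem there is $t>0$ with $\int\min\{v^2/t,1\}\ge e^{-\delta}$ for all unit vectors $v\in\mathcal V$. By Lemma 3.2, the constant function $t^M$ is a $(te^{-\delta})^M$-envelope of cost $e^{\delta M}$. Theorem 3.3 then gives (8), with a constant depending on $\delta$, from $De^{\delta M+o(M)}$ evaluations.

Given $f_i$, run Algorithm 1 with fresh randomness on $h=u-f_i$, and choose
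$$f_{i+1}\in\operatorname*{arg\,min}_{f\in\mathcal M}\ \|f-f_i\|^2-2\ell(f-f_i).$$
The objective is continuous and coercive, so a minimizer exists. Assume that the bound of Theorem 5.1 holds. Comparison with $f=f_i$ gives $\|f_{i+1}-f_i\|\le4\|h\|$, and clearly $\|u_{\mathcal M}-f_i\|\le2\|h\|$. The objective differs from $\|u-f\|^2-\|h\|^2$ by at most $\frac{20}M\|h\|\|f-f_i\|$. Comparison with $f=u_{\mathcal M}$ therefore gives
$$\|u-f_{i+1}\|^2\le\|u-u_{\mathcal M}\|^2+\tfrac{120}M\|u-f_i\|^2 .$$
After $M$ steps we have, with probability $1-O(1/M)$,
$$\|u-f_M\|^2\le\frac{\|u-u_{\mathcal M}\|^2}{1-120/M}+\Big(\frac{120}M\Big)^M\|u-f_0\|^2. \tag{9}$$
By (8), the algorithm is $(1+O(1/M))$-quasi-optimal for large $M$. It uses at most $e^{\delta M+o(M)}(D+e^{CM})$ evaluations. Since $\delta>0$ was arbitrary, the theorem follows. ∎

## 6 Discussion

The identity of variation functions in [23] gives the correct cost of the RIP (Remark 3.7). Quasi-optimal approximation needs only a lower isometry, and its cost is governed by the capacity. By Proposition 2.2 the curse of dimensionality is present for every $\mathcal V$ and every algorithm, so tractability does require further assumptions, such as the incoherence conditions in [4, 24].

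The results have three limitations. They count evaluations only, and the minimization problems are nonconvex. They are sharp on the exponential scale in $M$ for fixed $\mathcal V$, and need not improve on $d^M$ for small $M$. Finally, Theorem 1.2 does not cover locally supported bases combined with exponential ranks. In that case (9) still applies with $f_0=0$, at the price of an additive error $(120/M)^{M/2}\|u\|$.

The closest lower bounds for adaptive algorithms concern the uniform approximation of smooth rank-one tensors [16, 21]. There, as in [2], a search phase precedes a reconstruction phase, but the sought function is assumed to have rank one exactly. Chatterjee and Diaconis [5] showed that relative entropy determines the sample size of importance sampling for a single density. Formula (1) is a minimax version of their quantity.

Several of our tools come from information theory. The map $v\mapsto v^2$ is a quantum measurement channel, whose capacity was studied in [7, 13]. Holevo [13] shows that $\log d$ is its entanglement-assisted capacity and obtains the discrete analogue of the equality case in Proposition 2.2. The lower bound in that proposition is a real analogue of the subentropy bound [14]. Lemma 2.3 is the known fact that entangled inputs to a measurement can be simulated adaptively, see [12]. Proposition 3.5 is a strong converse estimate in the spirit of [25]. Part 1 of Lemma 4.1 is Gallager's computation [9], and Appendix B uses Augustin's ideas of averaging and subblocks, as presented in [20].

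Theorem 3.3 follows the small-ball method [18], and Warren's bound was applied to tensor networks in [15]. In Algorithm 1, the reuse of a fixed set of seeds is related to channel resolvability [11], and the ratio $\bar a/\bar h$ is the usual inner product estimator of length-squared sampling [22]. To our knowledge, the identification of the sample complexity with the capacity, the exponent in Theorem 1.4 and the additive law in Theorem 1.2 are new.

## Appendix A. Proof of Proposition 2.2 and the table

For every prior $\nu$ and every density $q$,
$$\mathbb E_\nu\mathrm{KL}_1(v^2|q)=I_1(\nu)+\mathrm{KL}_1(\mathbb E_\nu v^2|q).$$
Together with Jensen's inequality, this gives
$$I_1(\nu)\le C\le\log\sup_{\|v\|=1}\int v^4/q. \tag{10}$$

**Lower bound and Gaussian linear forms.** Under the uniform prior, $v(y)^2/\mathfrak K(y)$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution. Hence $I_1(\nu)=\log d+\psi(\frac32)-\psi(\frac d2+1)$. This equals $1-\log2$ for $d=2$. It increases with $d$, because $\psi'(x+1)<1/x$, and its limit is $\log2+\psi(\frac32)<\log2.08$. For Gaussian linear forms on $\mathbb R^d\setminus\{0\}$, rotation invariance makes $\mathrm{KL}_1(v^2|\mathfrak K/d)$ constant in $v$. In that case $C=I_1(\nu)$.

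**Equality case.** The uniform prior on a disjointly supported orthonormal basis has $I_1=\log d$. Conversely, the function $\Delta(v):=\int v^2\log(\mathfrak K/v^2)$ is nonnegative and continuous on the unit sphere, and
$$I_1(\nu)=\log d-\mathbb E_\nu\Delta-\mathrm{KL}_1(\mathbb E_\nu v^2|\mathfrak K/d).$$
Suppose $C=\log d$, and let $\nu$ be a weak limit of maximizing priors. Then $\nu$ is supported on $\{\Delta=0\}$, and $\mathbb E_\nu v^2=\mathfrak K/d$ almost everywhere by Pinsker's inequality.

The condition $\Delta(v)=0$ means that $v^2\in\{0,\mathfrak K\}$ almost everywhere. If two such functions overlap on a set of positive measure, equality in the Cauchy–Schwarz inequality forces them to agree up to sign. So $\{\Delta=0\}=\{\pm v_1,\dots,\pm v_r\}$, where the $v_i$ have disjoint supports. These supports cover $Y$ up to a null set, since $\mathbb E_\nu v^2>0$. Thus $\mathfrak K=\sum_iv_i^2$, and integration gives $r=d$. ∎

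**Affine functions.** Put $t:=\sqrt3y$ and $\mu:=\int(1+t^2)^{-1}=\pi/(3\sqrt3)$. For $v=\cos\varphi+t\sin\varphi$ and $q=(1+t^2)/2$,
$$\int v^4/q=2\mu+(3-4\mu)\sin^22\varphi\le3-2\mu<1.80 .$$
For the uniform prior on $(1\pm t)/\sqrt2$, direct integration gives
$$I_1=\frac{5\log(2+\sqrt3)}{3\sqrt3}-\log2+\frac13-\frac{2\pi}{9\sqrt3}>\log1.65 .$$

**Trigonometric polynomials.** Let $\|v\|=1$ and let $\tilde v$ be the conjugate function. The Cauchy–Schwarz inequality gives $v^2+\tilde v^2\le d$. Since $v+i\tilde v$ is analytic,
$$\int(v^4-6v^2\tilde v^2+\tilde v^4)=\Big(\int v\Big)^4\le1 .$$
Hence $\int v^4\le1+6(d-\int v^4)$, and (10) with $q=1$ yields $e^C\le(6d+1)/7$.

For the lower bound, take a uniformly random translate of the normalized Dirichlet kernel. Its square is a translate of the Fejér kernel $F=|1-z^d|^2/(d|1-z|^2)$, $|z|=1$. Expanding the logarithms in Fourier series gives
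$$I_1=\int F\log F=2\sum_{j=1}^d\frac1j-2-\log d\ge\log(0.42\,d).$$

## Appendix B. Proof of Proposition 3.6

Write $E:=E(R)$ and fix integers $J\ge2$ and $L\geq1$. Define
$$Q:=\frac1J\Big(\sum_{j=1}^{J-1}q_{j/J}^{\otimes L}+(\mathfrak K/d)^{\otimes L}\Big),\qquad\lambda:=e^{L(R-E)} .$$

**One block.** For $p\in\mathcal P_L$ put $X:=\log(p/(\lambda Q))$. Then $X\le A:=\log J+L(\log d+E)$. The definition of $E$ gives $(1-\alpha)C_\alpha\le\alpha E+(1-\alpha)R$. By concavity in $p$ and Lemma 2.3, we have for $\alpha=j/J<1$
$$\int e^{\alpha X}Q\ge\frac{\lambda^{-\alpha}}J\,e^{-L(1-\alpha)C_\alpha}\ge\frac{e^{-LR}}J .$$
The final bound also holds for $\alpha=1$, where the integral equals $1/\lambda$.

Choose $B\ge A$ with $e^{-B/J}\le e^{-LR}/(2J)$. For each of these $\alpha$, the set $\{X<-B\}$ contributes at most half of the lower bound. Rounding an arbitrary $\alpha\in[0,1]$ up to a positive multiple of $1/J$ increases $\alpha X$ by at most $A/J$. Therefore
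$$\int_{\{|X|\le B\}}e^{\alpha X}Q\ge\beta:=\frac{e^{-LR-A/J}}{2J}\qquad\text{for all }\alpha\in[0,1]. \tag{11}$$
Taking first $J$ and then $L$ large, we ensure that $\beta\ge e^{-L(R+\delta/2)}$.

**Many blocks.** Let $k:=\lfloor M/L\rfloor$ and $\eta:=2/(B\sqrt k)$. Define $f(s):=-\eta^{-1}\log(1+e^{-\eta s})$, with $f(-\infty)=-\infty$. Then $f(s)\le\min\{s,0\}$, $0\le f'\le1$ and $f''\ge-\eta/4$. Taylor's theorem and (11), applied with $\alpha=f'(s)$, give
$$\int e^{f(s+X)}Q\ge\beta\,e^{-\eta B^2/8}\,e^{f(s)}\qquad\text{for all }s. \tag{12}$$
Let $p\in\mathcal P_{kL}$. By Lemma 2.3, $S:=\log(p/(\lambda Q)^{\otimes k})$ is a sum of $k$ terms, each of which has the form $X$ once the preceding blocks are fixed. We apply (12) from the last block to the first and use $f(0)=-\eta^{-1}\log2$. This gives
$$\int\min\{p,(\lambda Q)^{\otimes k}\}\ge\lambda^k\int e^{f(S)}Q^{\otimes k}\ge(\lambda\beta)^ke^{-B\sqrt k}=:\varepsilon .$$
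By Lemma 3.2, $(\lambda Q)^{\otimes k}\otimes\mathfrak K^{\otimes(M-kL)}$ is an $\varepsilon$-envelope of cost at most $d^L\beta^{-k}e^{B\sqrt k}$. Since $B$ and $L$ do not depend on $M$, both asserted bounds hold for large $M$. ∎

## Appendix C. Proof of Lemma 5.2

Put $\beta:=(dM)^L$ and $\Lambda_j:=M^{-5}\lambda_j$. Then $m=\beta^2M^{18}$ and $\mathfrak K^{\otimes L_j}\le\beta q^{\otimes L_j}$. The bound on $\bar h$ follows from Markov's inequality, since $\mathbb E\|\bar h\|_\Omega^2=\|h\|^2$.

**Proof of 1 and 3.** Fix a block $j$. For a unit vector $a\in\mathcal V^{\otimes L_j}$ write $\bar a=a/\sqrt{q^{\otimes L_j}}$, so that $|\bar a|\le\sqrt\beta$. Under the sampling density, $\mathbb E\bar a^2=1$. Proposition 3.5 with $t=5\log M$ gives $\mathbb E(\bar a^2-\Lambda_j)_+\le M^{-5}$.

Both $\varphi(x)=x^2$ and $\varphi(x)=(x^2-\Lambda_j)_+$ vanish at zero and are $2\sqrt\beta$-Lipschitz on $[-\sqrt\beta,\sqrt\beta]$. The Rademacher average of the linear class $\{\bar a\}$ is at most $\sqrt{\beta/m}$. Symmetrization and the contraction principle [17, Theorem 4.12] each contribute a factor of two, so
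$$\mathbb E\sup_{\|a\|=1}\Big|\frac1m\sum_{i=1}^m\varphi(\bar a(y^i))-\mathbb E\varphi(\bar a)\Big|\le\frac{8\beta}{\sqrt m}=8M^{-9}.$$
With probability $1-O(M^{-3})$, all $2k$ of these suprema are at most $M^{-5}$.

The Gram matrix of $\mathcal V^{\otimes M}$ on the grid is the Kronecker product of the Gram matrices of the blocks. Its norm is thus at most $(1+M^{-5})^k\le2$, which proves part 1. If $H$ consists of at most $m/\lambda_j$ indices of block $j$, then
$$\frac1m\sum_{i\in H}\bar a(y^i)^2\le\frac{\Lambda_j}{\lambda_j}+2M^{-5}=3M^{-5}\le\frac{4M^{-5}}m\sum_{i=1}^m\bar a(y^i)^2 .$$
Fixing the other blocks of an element of $\mathcal V^{\otimes M}$ gives an element of $\mathcal V^{\otimes L_j}$. Summing over the $j$-fibres therefore proves part 3.

**Proof of 2.** Let $\mathbf b$ be the vector of product basis functions. Put $\phi:=h\,\mathbf b/q^{\otimes M}$ and let $\phi_\Omega$ be its average over the grid. Since $\mathbb E\phi=\int h\,\mathbf b$, it suffices to bound $|\phi_\Omega-\mathbb E\phi|$.

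Consider two grid points $y,y'$ whose indices agree exactly in a set $S$ of blocks. With subscripts denoting the factors that belong to $S$ and to its complement, Bessel's inequality gives
$$\mathbb E\langle\phi(y),\phi(y')\rangle=\int\frac{|\mathbf b_S|^2}{q_S}\,\Big|\int h\,\mathbf b_{S^c}\,\mathrm d\rho_{S^c}\Big|^2\mathrm d\rho_S\le\beta^{|S|}\|h\|^2 .$$
For $S=\emptyset$ the expectation equals $|\mathbb E\phi|^2$. The proportion of pairs that belong to $S$ is at most $m^{-|S|}$. Hence
$$\mathbb E|\phi_\Omega-\mathbb E\phi|^2\le\big((1+\beta/m)^k-1\big)\|h\|^2\le2M^{-17}\|h\|^2,$$
and part 2 follows from Markov's inequality. ∎
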